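# Near-optimal co-emission of hidden Markov models from a shared random seed

Claude

*Autonomous unpublished manuscript*

### Abstract

The co-emission probability of two hidden Markov models is the chance that independent runs produce the same sequence. It is usually tiny, even for identical models. We study it when the models share their random numbers. We give a sampling algorithm that sees one model at a time and reproduces the distribution of its first $n$ symbols exactly. Any two models at total variation distance $\delta$ then emit the same $n$ symbols with probability at least $(1-\delta)/(1+\delta)-\varepsilon$. Up to $\varepsilon$, no better guarantee is possible even with unlimited time. The algorithm uses $n^{O(\sqrt{\log n}/\varepsilon)}$ next-symbol evaluations and, for a fixed alphabet, as many real arithmetic operations. Earlier rules with this guarantee take time exponential in $n$. For Markov chains and gapless profiles, with $\varepsilon$ fixed, the dependence on $n$ drops to $n^{1+o(1)}$. As consequences we obtain short fingerprints that determine all total variation distances in a library of models to within $\varepsilon$, and an almost linear time algorithm for "spherical cube" rounding.

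### Introduction

Since the work of Krogh et al. (1994), sequence families have been stored as hidden Markov models, and the models have been collected in large libraries. Lyngsø, Pedersen and Nielsen (1999) proposed comparing two families through the *co-emission probability* $\sum_s P(s)Q(s)$ of their models. They also identified its defect. It reflects how concentrated the models are as well as how alike they are, so a model is usually not its own best match. They therefore turned to the angle and the Euclidean distance between $P$ and $Q$, and noted that each of these can mislead too.

The distance that determines how well a sequence can be assigned to one of two families is the total variation distance $\delta$. It is NP-hard to compute for hidden Markov models (Lyngsø & Pedersen 2002). For sequences of bounded length it can be approximated additively (Kiefer 2018), and even with relative error (Bhattacharyya et al. 2026). These algorithms need both models at hand, so a library must be processed pair by pair. Fingerprints computed from one model at a time are available for the Euclidean distance (Rakhshan & Rabusseau 2020).

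The defect of co-emission comes from the independence of the runs. Suppose instead that every model is sampled by one fixed rule from one shared random seed. There are rules under which any two distributions give the same output with probability at least

$$\frac{1-\delta}{1+\delta}\tag{1}$$

(Broder 1997; Kleinberg & Tardos 2002; Holenstein 2007; Angel & Spinka 2019). No rule guarantees more for all pairs at distance $\delta$ (Bavarian et al. 2020). However, these rules treat whole sequences as unrelated objects, and take time exponential in the length $n$.

The efficient alternative is to apply such a rule one symbol at a time, with fresh shared randomness at each position (see e.g. Daliri, Musco & Suresh 2024). This loses the guarantee. Let $P$ emit $n$ fair bits, and let $Q$ emit $n$ independent bits with mean $1/2+c/\sqrt n$, for a small constant $c$. Then $\delta\le 2c$, yet the runs agree with probability at most $(1-c/\sqrt n)^n\le e^{-c\sqrt n}$.

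We show that (1) can be attained to within $\varepsilon$ with $n^{O(\sqrt{\log n}/\varepsilon)}$ next-symbol evaluations (Theorem 1). Nothing is assumed about the transition structure, and the models need not have the same architecture. As far as we know, no subexponential algorithm with this guarantee was available even for independent symbols. In polynomial time we reduce the loss of the symbol-by-symbol rule, a factor $\sqrt n$ relative to the Hellinger distance, to $O(n^\gamma)$ for any fixed $\gamma>0$ (Theorem 2).

Several ingredients are borrowed:

- Sampling by a race between Poisson processes is standard (Angel & Spinka 2019; Li & Anantharam 2021).
- Keeping the first $K$ arrivals, with the next one as a threshold, is the idea of priority sampling (Duffield, Lund & Thorup 2007).
- Merging weighted samples along a tree occurs in sequential Monte Carlo (Lindsten et al. 2017).
- Tapered weights and the additivity of squared Hellinger distance are used by Raz (2008) and Kindler et al. (2008).

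The new step is a way to thin any distribution to $K$ points, without bias, that increases expected squared Hellinger distances by a factor of only $1+O(1/\log^2K)$.

After fixing notation we present the thinning step and build the sampler from it. We then treat models for which it runs in almost linear time, and finally derive a metric and fingerprints for libraries.

### Hidden Markov models

We pad the output of a model with an end symbol and observe the first $n\ge2$ symbols. A model thus defines a distribution $P$ on $\Sigma^n$, where $\Sigma$ includes the end symbol. If each of two models emits $n$ or more symbols with probability at most $\eta$, this truncation changes their total variation distance by at most $\eta$.

We access a model only through *queries*. A query gives a prefix $u$ of positive probability and returns the distribution of the next symbol. For a hidden Markov model, the forward algorithm answers it in polynomial time (Durbin et al. 1998).

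For distributions $P$ and $Q$ we write

$$\delta(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|,\qquad h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}.$$

Here $h$ is the squared Hellinger distance. It satisfies $h\le1$ and $\delta\le\sqrt{2h}$. If $\mu_i(xy)=\alpha_i(x)\beta_{i,x}(y)$ for $i=1,2$, with $\alpha_i$ and $\beta_{i,x}$ distributions, then the definition gives the chain rule

$$h(\mu_1,\mu_2)=h(\alpha_1,\alpha_2)+\sum_x\sqrt{\alpha_1(x)\alpha_2(x)}\;h(\beta_{1,x},\beta_{2,x}).\tag{2}$$

A *seed* is a table of independent random numbers that does not depend on any model. Only the entries that are read need to be generated and stored. All probabilities and expectations below are over the seed. Real arithmetic, including elementary functions, has unit cost.

### Thinning a distribution

A rule that commits to a single outcome changes its answer abruptly when the distribution changes. We will keep a short weighted list instead. An outcome enters or leaves the list only at weight zero, and for most of the weight on the list, a small change in an outcome's probability changes its weight roughly in proportion.

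Fix a real number $L\ge10$ and put

$$K=\lceil e^{2L}\rceil+1,\qquad \lambda=\exp(100/L^2).$$

Define $b(s)=e^{s/2}g(s)$, where

$$g(s)=\begin{cases}0,&s\le0,\\ \min(s,L-s),&0\le s\le L-2,\\ 2e^{-(s-L+2)/2},&s\ge L-2.\end{cases}$$

The function $b$ is Lipschitz, nondecreasing, and constant from $L-2$ onwards. For $s\ge0$ it satisfies $\min(s,1)\le b(s)\le e^{L/2}$.

Let $S$ be a countable set. For each $x\in S$, let the seed supply an independent Poisson process of rate one, with points $\Gamma_{x,1}<\Gamma_{x,2}<\cdots$.

**Definition 1** *Let $\mu$ be a finitely supported distribution on $S$. For $\mu(x)>0$, the point $(x,i)$ arrives at time $t_{x,i}=\Gamma_{x,i}/\mu(x)$. Let $\tau$ be the $(K+1)$-st arrival time overall, and put $s_{x,i}=\ln(\tau/t_{x,i})$. The thinning of $\mu$ is the distribution*

$$T(\mu)(x)=\frac{\sum_i b(s_{x,i})^2}{\sum_{y,i}b(s_{y,i})^2}.$$

Only the first $K$ arrivals have positive weight, so $T(\mu)$ is supported on at most $K$ elements of the support of $\mu$. To compute it we need only the first $K+1$ points of each $x$ in that support.

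The arrivals together form a Poisson process of rate one. Call $x$ the *mark* of the arrival $(x,i)$. We use two standard facts.

- **(A)** The marks of successive arrivals are independent with distribution $\mu$, and are independent of the arrival times.
- **(B)** The first $K$ arrival times, divided by $\tau$, are distributed as $K$ sorted independent uniform variables. The $K$ positive values $s_{x,i}$ are therefore, up to order, independent exponential variables of mean one.

We first isolate the calculation that dictates the choice of $b$.

**Lemma 1** *Put $z=b^2$ and $w=4(b')^2+(2b'-b)^2$. If $s_1,\dots,s_K$ are independent exponential variables of mean one, then*

$$\mathbb E\,\frac{\sum_i w(s_i)}{\sum_i z(s_i)}\le\lambda .$$

*Proof.* Write $\bar z=\mathbb Ez(s_1)=\int_0^\infty g^2$ and $\bar w=\mathbb Ew(s_1)$. As $g(s)\ge\min(s,L-s)$ on $[0,L]$ and $z\le e^L$, we have $L^3/12\le\bar z\le e^L$. Also $\int_0^\infty(g')^2=L-1$, and $\int_0^\infty gg'=0$ because $g$ vanishes at both ends. Since $2b'=e^{s/2}(g+2g')$,

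$$\bar w=\int_0^\infty\big[(g+2g')^2+4(g')^2\big]=\bar z+8(L-1)\le(1+96/L^2)\,\bar z.\tag{3}$$

Put $k=K-1$ and $Y=z(s_1)+\dots+z(s_k)$. In the $i$-th term of the ratio we drop $z(s_i)$ from the denominator. By independence, the expectation in the lemma is then at most $K\bar w\,\mathbb E[1/Y]$.

The inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives the usual lower tail bound for nonnegative summands,

$$\Pr[Y\le(1-\eta)k\bar z]\le\exp\!\big(-\eta^2k\bar z^2/(2\,\mathbb Ez(s_1)^2)\big).$$

Take $\eta=L^{-2}$. Using $\mathbb Ez(s_1)^2\le e^L\bar z$, $k\ge e^{2L}$ and $\bar z\ge L^3/12$, this probability is at most $\exp(-e^L/(24L))$.

Next, $Y\ge W^2$ for $W=\min(1,\max_{i\le k}s_i)$, and $\Pr[W\le r]\le r^k$ for $0\le r\le1$. Hence $\mathbb EY^{-2}\le \mathbb EW^{-4}\le k/(k-4)\le4$. We apply the Cauchy–Schwarz inequality on the lower tail event and use $k\bar z\le2e^{3L}$. For $L\ge10$ this gives

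$$k\bar z\,\mathbb E[1/Y]\le\frac1{1-L^{-2}}+4e^{3L}\exp\!\Big(-\frac{e^L}{48L}\Big)\le1+\frac3{L^2}.$$

Together with (3) and $K/k\le1+L^{-2}$, we obtain $K\bar w\,\mathbb E[1/Y]\le\exp((96+3+1)/L^2)=\lambda$. $\square$

**Proposition 1** *For finitely supported distributions on $S$, thinned with the same seed,*

$$\mathbb E\,T(\mu)=\mu\qquad\text{and}\qquad \mathbb E\,h(T(\mu_1),T(\mu_2))\le\lambda\,h(\mu_1,\mu_2).$$

*Proof.* The normalised weights of the arrivals sum to one and depend only on the arrival times. The first claim therefore follows from (A).

For the second claim, assume $\mu_1\ne\mu_2$. Let $\varphi\in(0,\pi/2]$ be the angle between the unit vectors $\sqrt{\mu_1}$ and $\sqrt{\mu_2}$, so that $h(\mu_1,\mu_2)=1-\cos\varphi$. Join them by the unit speed arc

$$\sqrt{\mu^\theta}=\frac{\sin(\varphi-\theta)\sqrt{\mu_1}+\sin\theta\,\sqrt{\mu_2}}{\sin\varphi},\qquad0\le\theta\le\varphi .$$

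For $0<\theta<\varphi$ the support of $\mu^\theta$ is the union $S_0$ of the two supports. Put $\xi(x)=\frac{d}{d\theta}\ln\mu^\theta(x)$. Since the arc lies on the unit sphere and has unit speed,

$$\sum_x\mu^\theta(x)\xi(x)=0,\qquad\sum_x\mu^\theta(x)\xi(x)^2=4.\tag{4}$$

Let $B_\theta$ be the vector of the values $b(s_{x,i})$ for $\mu^\theta$, indexed by $x\in S_0$ and $i\le K+1$. An entry is zero if $\mu^\theta(x)=0$. Put $A_\theta=B_\theta/\|B_\theta\|$. We will bound the speed of $A_\theta$.

*Regularity.* The vector $B_\theta$ vanishes only if the first $K+1$ arrivals are simultaneous. Two points with the same mark never arrive together. Three points with distinct marks arrive together for some $\theta\in(0,\varphi)$ only if two differences of their values $\ln\Gamma$ form a point on a fixed smooth plane curve. This pair of differences has a density, so the event has probability zero. Ties at the two endpoints also have probability zero.

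Thus almost surely $B_\theta\neq0$ for all $\theta$. Order statistics and $b$ are Lipschitz, so $A_\theta$ is locally Lipschitz on $(0,\varphi)$. It is also continuous at the endpoints, because a point whose arrival time tends to infinity eventually has weight zero.

*Speed.* Fix $\theta\in(0,\varphi)$. Almost surely there are no ties, and $b$ is differentiable at the values $s_1,\dots,s_K$ belonging to the first $K$ arrivals. Let $\xi_1,\dots,\xi_K$ be the values of $\xi$ at their marks, and let $\xi_0$ be its value at the mark of the threshold arrival. Then $ds_j/d\theta=\xi_j-\xi_0$, and all other coordinates of $B_\theta$ stay zero nearby.

Let $\Pi$ be the projection orthogonal to $B_\theta$, let $e_j$ be the coordinate vector of the $j$-th arrival, and put $V=\sum_jb'(s_j)e_j$. Then

$$\frac{dA_\theta}{d\theta}=\frac1{\|B_\theta\|}\Big(\sum_{j=1}^K\xi_j\,b'(s_j)\,\Pi e_j-\xi_0\,\Pi V\Big).$$

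Condition on the arrival times. This fixes all inner products among the vectors $\Pi e_j$ and $\Pi V$. By (A) and (4), the variables $\xi_0,\dots,\xi_K$ are independent with mean zero and variance four. Moreover $\|\Pi e_j\|\le1$ and $\|\Pi V\|\le\|V-B_\theta/2\|$. The conditional mean of $\|dA_\theta/d\theta\|^2$ is therefore at most

$$\frac{4\sum_jb'(s_j)^2+4\sum_j\big(b'(s_j)-b(s_j)/2\big)^2}{\sum_jb(s_j)^2}=\frac{\sum_jw(s_j)}{\sum_jz(s_j)}.$$

By (B) and Lemma 1, $\mathbb E\|dA_\theta/d\theta\|^2\le\lambda$.

*Conclusion.* View $\theta\mapsto A_\theta$ as a curve on the unit sphere of the Hilbert space of square integrable random vectors. By Minkowski's integral inequality its length is at most $\sqrt\lambda\,\varphi$. The angle $\psi\in[0,\pi/2]$ between its endpoints is thus at most $\sqrt\lambda\,\varphi$. On $(0,\pi/2]$ the function $1-\cos t$ increases and $(1-\cos t)/t^2$ decreases, so

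$$1-\mathbb E\langle A_0,A_\varphi\rangle=1-\cos\psi\le\lambda(1-\cos\varphi).$$

Finally, the Cauchy–Schwarz inequality over the points with a given mark shows that $\sum_x\sqrt{T(\mu_1)(x)\,T(\mu_2)(x)}\ge\langle A_0,A_\varphi\rangle$. $\square$

### Co-emission probability of two seeded models

Thinning after every symbol would cost a factor $\lambda^n$. We thin along a balanced binary tree instead, so that each position takes part in only logarithmically many thinnings.

By appending dummy symbols we make the length $2^d$, where $n\le2^d<2n$. A *block* is an interval of positions obtained from $\{1,\dots,2^d\}$ by repeated halving. Each block $J$ has its own independent part of the seed, which defines a thinning $T_J$ on $\Sigma^{|J|}$.

Let $u$ be a prefix of positive probability that ends just before $J$. Let $P_{u,J}$ be the conditional distribution of the symbols in $J$ given $u$. We define a thinned version of it, $F_P(u,J)=T_J(\mu)$, where $\mu$ is formed as follows.

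**Single position.** Here $\mu=P_{u,J}$, which is obtained by one query.

**Longer block.** If $J$ has halves $J_1$ and $J_2$, then

$$\mu(xy)=F_P(u,J_1)(x)\cdot F_P(ux,J_2)(y).\tag{5}$$

This takes one recursive call on $J_1$, and one call on $J_2$ for each of the at most $K$ words $x$ that the first call returns.

**Proposition 2** *Let $|J|=2^j$. Then $\mathbb EF_P(u,J)=P_{u,J}$. If $u$ has positive probability under both $P$ and $Q$, then*

$$\mathbb E\,h\big(F_P(u,J),F_Q(u,J)\big)\le\lambda^{j+1}\,h(P_{u,J},Q_{u,J}).$$

*Proof.* For $j=0$ this is Proposition 1. For $j>0$, the parts of the seed used within $J_1$, within $J_2$, and by $T_J$ are independent. By induction, (5) has mean $P_{u,J_1}(x)P_{ux,J_2}(y)=P_{u,J}(xy)$, and $T_J$ preserves the mean.

Let $\mu_P$ and $\mu_Q$ be the distributions (5) for the two models. By the Cauchy–Schwarz inequality and unbiasedness,

$$\mathbb E\sqrt{F_P(u,J_1)(x)\,F_Q(u,J_1)(x)}\le\sqrt{P_{u,J_1}(x)\,Q_{u,J_1}(x)}.$$

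We take expectations in (2) and use independence of the two halves and the induction hypothesis. This gives

$$\mathbb E\,h(\mu_P,\mu_Q)\le\lambda^j\Big(h(P_{u,J_1},Q_{u,J_1})+\sum_x\sqrt{P_{u,J_1}(x)Q_{u,J_1}(x)}\;h(P_{ux,J_2},Q_{ux,J_2})\Big).$$

By (2) again, the right side equals $\lambda^jh(P_{u,J},Q_{u,J})$. Proposition 1, applied conditionally on $\mu_P$ and $\mu_Q$, contributes one more factor $\lambda$. $\square$

Let $\nu_P$ be the distribution returned for the whole interval. Its computation makes at most $(K+1)^d$ queries and at most $2(K+1)^d$ calls. A call on $J$ reads $K+1$ points for each of at most $\max(K^2,|\Sigma|)$ words of length $|J|$. Apart from recursion it therefore costs

$$O\big(|J|\,K\,(K^2+|\Sigma|)\big)\tag{6}$$

operations. In total there are $n^{O(L)}$ queries and $|\Sigma|\,n^{O(L)}$ operations.

The support of $\nu_P$ is small enough for the classical rule. A separate part of the seed supplies an exponential variable $E_x$ of mean one for every word $x$. We output the word $X_P$ that minimises $E_x/\nu_P(x)$. Given $\nu_P$, it has distribution $\nu_P$.

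We recall the standard analysis of this rule. Condition on $\nu_P$ and $\nu_Q$, and let $x$ lie in both supports. Then

$$\Pr[X_P=X_Q=x]=\Big(\sum_y\max\Big\{\frac{\nu_P(y)}{\nu_P(x)},\frac{\nu_Q(y)}{\nu_Q(x)}\Big\}\Big)^{-1}\ge\frac{\min\{\nu_P(x),\nu_Q(x)\}}{\sum_y\max\{\nu_P(y),\nu_Q(y)\}}.$$

Summing over $x$ and removing the conditioning gives

$$\Pr[X_P=X_Q]\ge\mathbb E\,\frac{1-\delta(\nu_P,\nu_Q)}{1+\delta(\nu_P,\nu_Q)}\ge1-2\sqrt{2\,\mathbb Eh(\nu_P,\nu_Q)}.\tag{7}$$

To reach (1) we need sharp control of total variation distance. For unbiased approximations, it follows from sharp control of Hellinger distance.

**Proposition 3** *Let $\nu_1,\nu_2$ be jointly distributed random distributions with means $P,Q$. Then*

$$\delta(P,Q)\le\mathbb E\,\delta(\nu_1,\nu_2)\le\delta(P,Q)+\sqrt{2\big(\mathbb Eh(\nu_1,\nu_2)-h(P,Q)\big)}.$$

*Proof.* The lower bound is convexity. If $P(x)Q(x)=0$, then $\mathbb E|\nu_1(x)-\nu_2(x)|=|P(x)-Q(x)|$.

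For any other $x$, put $U=\nu_1(x)/P(x)$, $V=\nu_2(x)/Q(x)$ and $a_x=1-\mathbb E\sqrt{UV}$. Both $U$ and $V$ have mean one, so $a_x\ge0$ and

$$\mathbb E|U-V|\le\Big(\mathbb E(\sqrt U-\sqrt V)^2\;\mathbb E(\sqrt U+\sqrt V)^2\Big)^{1/2}\le2\sqrt{2a_x}.$$

Let $m_x=\min\{P(x),Q(x)\}$. If $P(x)\ge Q(x)$, then $\nu_1(x)-\nu_2(x)=(P(x)-Q(x))U+m_x(U-V)$, and the other case is symmetric. Hence

$$\mathbb E\,\delta(\nu_1,\nu_2)\le\delta(P,Q)+\sum_xm_x\sqrt{2a_x}\le\delta(P,Q)+\Big(2\sum_x\sqrt{P(x)Q(x)}\,a_x\Big)^{1/2},$$

where we used $\sum_xm_x\le1$ and $m_x\le\sqrt{P(x)Q(x)}$. The last sum equals $\mathbb Eh(\nu_1,\nu_2)-h(P,Q)$. $\square$

**Theorem 1** *Let $n\ge2$ and $0<\varepsilon\le1$. There is an algorithm that, from a seed and queries to one distribution $P$ on $\Sigma^n$, computes a word $X_P$ and a distribution $\nu_P$ on $2^{O(\sqrt{\log n}/\varepsilon)}$ words. It uses $n^{O(\sqrt{\log n}/\varepsilon)}$ queries and $|\Sigma|\,n^{O(\sqrt{\log n}/\varepsilon)}$ real arithmetic operations. For all $P$ and $Q$, with $\delta=\delta(P,Q)$ and $h=h(P,Q)$:*

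1. *$\mathbb E\nu_P=P$, and $X_P$ has distribution exactly $P$.*
2. *$\mathbb E\,h(\nu_P,\nu_Q)\le(1+\varepsilon^2/8)\,h$.*
3. *$\delta\le\mathbb E\,\delta(\nu_P,\nu_Q)\le\delta+\frac\varepsilon2\sqrt h$.*
4. *$\dfrac{1-\delta}{1+\delta}-\varepsilon\sqrt h\le\Pr[X_P=X_Q]\le1-\delta$.*

*Proof.* Take $L=40\sqrt{d+1}/\varepsilon$. Then $\lambda^{d+1}=\exp(\varepsilon^2/16)\le1+\varepsilon^2/8$, and the size and time bounds follow from the counts above. Proposition 2 gives parts 1 and 2, and Proposition 3 then gives part 3.

The function $(1-t)/(1+t)$ is convex on $[0,1]$, with slope between $-2$ and $0$. The lower bound in part 4 thus follows from the first inequality of (7), Jensen's inequality and part 3. The upper bound holds for every coupling of $P$ and $Q$. $\square$

A constant value of $L$ gives a polynomial time algorithm with a weaker guarantee.

**Theorem 2** *For $0<\gamma\le1$ there is a seeded sampler that uses $n^{O(1/\sqrt\gamma)}$ queries and $|\Sigma|\,n^{O(1/\sqrt\gamma)}$ real arithmetic operations, such that $X_P$ has distribution $P$ and, for all $P$ and $Q$ on $\Sigma^n$,*

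$$\Pr[X_P\ne X_Q]\le12\,n^\gamma\sqrt{h(P,Q)}.$$

*Proof.* Take $L=10/\sqrt\gamma$. Then $\lambda^{(d+1)/2}=e^{\gamma(d+1)/2}\le2^{\gamma(d+1)}\le4n^\gamma$. Now apply Proposition 2 and (7). $\square$

### Extensions to other types of models

The algorithm uses nothing but queries. It therefore applies to any model whose prefix probabilities can be computed, such as stochastic context-free grammars (Jelinek & Lafferty 1991). Models of different types can share a seed.

The running time is superpolynomial only because the right half of a block is recomputed for each candidate left half. Often these computations coincide. Say that a model has *$m$ visible states* if the next-symbol distribution depends only on the position and on one of $m$ states, and the next state is computed in constant time from the position, the state and the emitted symbol. First order Markov chains have $|\Sigma|$ visible states, and gapless profiles have one.

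**Theorem 3** *For a model with $m$ visible states, the outputs $\nu_P$ and $X_P$ of Theorem 1 can be computed in $m\,|\Sigma|\,n\,2^{O(\sqrt{\log n}/\varepsilon)}$ operations.*

*Proof.* The thinning $T_J$ does not depend on $u$. By induction on $|J|$, it follows that $F_P(u,J)$ depends on $u$ only through the state reached. We store the result for each pair of block and state. The block lengths sum to $(d+1)2^d$, so by (6) the total cost is $O(m(d+1)2^dK(K^2+|\Sigma|))$. $\square$

Even the case $m=1$ has a consequence outside sequence analysis. Kindler et al. (2008) used their spherical cubes to round points of $\mathbb R^n$ to nearby integer points, so that two points are separated with probability at most $2\pi$ times their Euclidean distance. Their procedure takes time exponential in $n$. Hopkins et al. (2024) point to the lack of efficient partitions of this kind as an obstacle in replicable statistics.

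**Corollary 1** *There is a seeded map $R:\mathbb R^n\to\mathbb Z^n$, computable in $n\,2^{O(\sqrt{\log n})}$ real arithmetic operations, such that for all $x$ and $y$,*

$$\|R(x)-x\|_\infty<1\qquad\text{and}\qquad\Pr[R(x)\ne R(y)]\le4\,\|x-y\|_2 .$$

*Proof.* For real $t$, let $p_t$ give probability $\cos^2(\pi(t-a)/2)$ to each integer $a$ with $|t-a|<1$. The curve $t\mapsto\sqrt{p_t}$ in $\ell_2(\mathbb Z)$ is continuous and consists of quarter circles traversed at speed $\pi/2$. Hence $h(p_t,p_{t'})\le\pi^2(t-t')^2/8$.

Let $P_x$ be the product of $p_{x_1},\dots,p_{x_n}$. By (2), $h(P_x,P_y)\le\pi^2\|x-y\|_2^2/8$. Put $R(x)=X_{P_x}$ with $\varepsilon=1$. The alphabet is $\mathbb Z$, but each query returns at most two symbols, so Theorem 3 applies with $2$ in place of $|\Sigma|$. By (7) and part 2 of Theorem 1, the separation probability is at most $2\pi\sqrt{9/32}\,\|x-y\|_2\le4\|x-y\|_2$. $\square$

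### Measures on hidden Markov models

With a shared seed, co-emission yields a metric without any normalisation.

**Definition 2** *Fix $n$ and $\varepsilon$. For models with distributions $P$ and $Q$ on $\Sigma^n$, let*

$$D_{\rm seed}(P,Q)=1-\Pr[X_P=X_Q],$$

*where $X_P$ and $X_Q$ are the words of Theorem 1.*

**Proposition 4** *$D_{\rm seed}$ is a metric on the distributions on $\Sigma^n$, and*

$$\delta\le D_{\rm seed}\le\frac{2\delta}{1+\delta}+\varepsilon\sqrt h .$$

*Proof.* The bounds restate part 4 of Theorem 1, and they show that $D_{\rm seed}(P,Q)=0$ exactly when $P=Q$. Symmetry is clear. If $X_P\ne X_Q$, then the word of any third model differs from at least one of them, which gives the triangle inequality. $\square$

In particular, every model is now its own best match, however diffuse its distribution is. The thinned distributions also let us recover $\delta$ itself from data computed separately for each model.

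**Theorem 4** *Let a library contain $N$ distributions on $\Sigma^n$, given by queries, and let $0<\varepsilon,\beta\le1/2$. From the seed and one model alone, one can compute a fingerprint of $O(\varepsilon^{-2}\log(N/\beta))$ real numbers, using as many runs of the algorithm of Theorem 1. With probability at least $1-\beta$, the total variation distance of every pair can be read from its two fingerprints to within $\varepsilon$, in time linear in their length.*

*Proof.* Take $r=\lceil8\varepsilon^{-2}\ln(4N^2/\beta)\rceil$ independent seeds. Let $V_P$ be the concatenation of the $r$ resulting vectors $\nu_P$, divided by $2r$. Then $\|V_P-V_Q\|_1$ is an average of $r$ independent copies of $\delta(\nu_P,\nu_Q)\in[0,1]$. By Hoeffding's inequality, it is within $\varepsilon/4$ of its mean except with probability $\beta/(2N^2)$. By part 3 of Theorem 1, the mean is within $\varepsilon/2$ of $\delta(P,Q)$.

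We now use a theorem of Indyk (2006). Let a matrix have $O(\eta^{-2}\log(1/\beta'))$ rows of independent standard Cauchy entries. For any fixed vector $v$, the median absolute coordinate of the image of $v$ lies within a factor $1\pm\eta$ of $\|v\|_1$, with probability at least $1-\beta'$.

Take $\eta=\varepsilon/4$ and $\beta'=\beta/(2N^2)$, draw the matrix from a further part of the seed, and let the fingerprint be the image of $V_P$. At most $rK$ columns are read. The difference of two fingerprints is the image of $V_P-V_Q$, and a union bound over the pairs completes the proof. $\square$

### Discussion

With a shared seed, the probability that two models emit the same sequence becomes a nearly optimal indicator of how hard they are to tell apart. For sequences of length $n$ this takes slightly more than polynomial time in general, and almost linear time when the states are visible. The work is done once per model, after which the cost of comparing two fingerprints depends neither on $n$ nor on the sizes of the models.

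The results are asymptotic. We have not optimised the constants, which are large, and we have not analysed finite precision arithmetic or run experiments. The sampler is unbiased for every list size, because the first claim of Proposition 1 uses only fact (A). Smaller lists would therefore affect only the agreement guarantee.

Two questions remain. We have not obtained the guarantee of Theorem 1 in polynomial time for general hidden Markov models. The algorithm ignores the fact that the forward vector summarises a prefix, and this might allow work to be shared as in Theorem 3. Also, the error term $\varepsilon\sqrt h$ can exceed $\delta$ when two models differ only on rare sequences. We do not know whether it can be replaced by $\varepsilon\delta$ at comparable cost.
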